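\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dir}{\mathrm{Dir}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The exact asymptotic risk of Dirichlet process mixtures and its implication for the comparison of nonparametric Bayes with the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article compares the Bayes density estimator under a Dirichlet process mixture prior with the MLE of a correctly specified finite mixture model having $D$ parameters. For analytic kernels on compact parameter spaces, the Kullback--Leibler risk of the Bayes estimator is shown to be $(D+\alpha+o(1))/2n$, where $\alpha$ is the total mass of the Dirichlet process. That of the MLE is $(D+o(1))/2n$. The excess depends on neither the kernel nor the shape of the base measure. If $\alpha$ is given a prior, it is replaced in the formula by the left endpoint of the support, so a gamma prior makes the nonparametric estimator fully efficient. We also obtain the limit of the posterior at scale $n^{-1/2}$, which is not Gaussian when $\alpha$ is fixed, and the limit law of the marginal likelihood.
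\end{abstract}

\section{Introduction}

This article determines how much a Dirichlet process mixture loses to the MLE when the parametric model behind the MLE is correct. The answer is a count of parameters: a Dirichlet process of total mass $\alpha$ costs exactly as much as $\alpha$ additional real parameters.

The question comes from \citet{bo}. After showing that Dirichlet Bayes estimators beat the multinomial MLE on most of the simplex, they discuss a simulation of \citet{bd} on Kendall's planar shape space. With $n=200$, a Dirichlet mixture had average $L_1$ error $0.44$, against $0.75$ for the MLE of the true model. Can such an advantage last as $n$ grows? To decide this one needs the constant in the risk of the nonparametric estimator. The general theory gives upper bounds on rates, such as $n^{-1/2}$ times a power of $\log n$ for normal mixtures \citep{gv01}.

Let the true density $f_0$ be a mixture of $K\ge1$ kernels, and let $D$ be the dimension of the $K$-component model. Let $\hat f_n$ be the MLE of the density in that model, and $\tilde f_n$ the Dirichlet mixture estimator, which does not use $K$. The mass $\alpha$ may be fixed or random, and $\alpha_*$ is the left endpoint of its support. Under the conditions of Section \ref{sec:model} we prove that
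\begin{equation}\label{eq:main}
n\,E\int f_0\log\frac{f_0}{\tilde f_n}\longrightarrow\frac{D+\alpha_*}{2},
\qquad
n\,E\int f_0\log\frac{f_0}{\hat f_n}\longrightarrow\frac D2 .
\end{equation}
If $\alpha_*>0$, the MLE has the smaller loss with probability tending to one, and it eventually has the smaller $L_1$ risk too. If $\alpha_*=0$, as under the gamma prior of \citet{ew}, the two estimators differ by $o_P(n^{-1/2})$. The conditions allow an unknown bandwidth. They do not require the second derivatives of the kernel to be linearly independent of the first, a property which fails for normal kernels with unknown variance.

There are several earlier results in this direction. For regular parametric models, \citet{cb} found the cumulative risk $(D/2)\log n+O(1)$. For finite dimensional singular models, \citet{wat} identified the constant in the risk with a volume exponent of the prior, by resolution of singularities. We follow his principle, but that tool is not available in infinite dimensions. For a mixture with $k>K$ components and $\dir(\alpha/k,\dotsc,\alpha/k)$ weights, the exponent $D+(k-K)\alpha/k$ appears in the work of \citet{rm} when $\alpha/k$ is small. This suggests $D+\alpha$, but their analysis keeps $k$ fixed.

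For the Dirichlet process itself, \citet{hrr} bounded the marginal likelihood ratio above by $n^{-(D+t)/2}$ for some $t>0$. A recent preprint of \citet{asc}, which we quote from memory, shows for location mixtures that the mass beyond $K$ components is of order $n^{-1/2}$ up to subpolynomial factors. \citet{alrz} found that a prior on $\alpha$ can restore consistency for the number of clusters. For kernel density estimators, \citet{bh} exhibit small samples in which the correct parametric estimator is beaten. To our knowledge, neither the first limit in \eqref{eq:main} nor the limit of the posterior has been obtained before.

Section \ref{sec:model} describes the model. Section \ref{sec:vol} contains the main new estimate, a volume calculation: nearly all the prior mass within $\eps$ of $f_0$ comes from $K$ atoms together with a remainder of mass $O(\eps)$. Section \ref{sec:post} applies it to find the limit of the posterior (Theorem \ref{thm:post}). Section \ref{sec:risk} proves \eqref{eq:main} (Theorem \ref{thm:risk}). Section \ref{sec:ex} treats normal mixtures and planar shapes, and Section \ref{sec:final} has some final remarks.

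\section{The Dirichlet mixture model}\label{sec:model}

Let $\Theta$ be a closed box in $\rr^d$, or a compact connected real analytic Riemannian manifold of dimension $d$, with $d\ge1$. Let $S$ be a closed box in $\rr^q$. It is the range of a parameter $\sigma$, such as a bandwidth, which is common to all components; $q=0$ is allowed. Let $\varphi_{\theta,\sigma}$ be positive probability densities on a Polish sample space, and put $f_{G,\sigma}=\int\varphi_{\theta,\sigma}\,G(d\theta)$. The prior $\Pi$ is
\[
\alpha\sim\varpi,\qquad G\mid\alpha\sim\dir(\alpha H),\qquad \sigma\sim\rho\ \text{ independently},
\]
where $\dir(\alpha H)$ is the Dirichlet process of \citet{fer}. The law $\varpi$ on $(0,\infty)$ has finite moments of all orders and may be a point mass. The infimum of its support is $\alpha_*$.

The observations $X_1,X_2,\dotsc$ are i.i.d.\ with law $P_0$ and density $f_0=f_{G_0,\sigma_0}$, where $G_0=\sum_{j=1}^Kp_j^0\delta_{\theta_j^0}$. The $p_j^0$ are positive, the $\theta_j^0$ are distinct interior points, and $\sigma_0$ is interior. The probabilities $H$ and $\rho$ have continuous densities $H'$ and $\rho'$, positive at these points. The $K$-component model has parameter $u=(p,\theta_1,\dotsc,\theta_K,\sigma)$, with true value $u_0$. We use coordinates on disjoint closed balls $N_j$ centered at the $\theta_j^0$, and write
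\[
D=Kd+K-1+q,\qquad \lambda=D+\alpha_* .
\]
The Bayes estimator $\tilde f_n$ is the mean of $f_{G,\sigma}$ under the posterior $\Pi_n$. The MLE $\hat f_n$ maximizes the likelihood over mixtures of at most $K$ kernels.

It is convenient to divide all densities by $f_0$. Put $\ell_{\theta,\sigma}=\varphi_{\theta,\sigma}/f_0$, $\ell_{G,\sigma}=\int\ell_{\theta,\sigma}\,G(d\theta)$ and $\ell_u=\sum_jp_j\ell_{\theta_j,\sigma}$. Let $\|\cdot\|_s$ be the norm of $L_s(P_0)$. For $\ell=f/f_0$, the $L_1$ distance from $f$ to $f_0$ is $\|\ell-1\|_1$. The Hellinger distance and the Kullback--Leibler loss are
\[
h(\ell)=\|\sqrt\ell-1\|_2,\qquad \KL(\ell)=\int(\ell-1-\log\ell)\,dP_0 .
\]
We assume the following throughout.

\begin{itemize}
\item[(A1)] The map $(\theta,\sigma)\mapsto\ell_{\theta,\sigma}\in L_1(P_0)$ is real analytic on a neighborhood of $\Theta\times S$.
\item[(A2)] $\log\varphi_{\theta,\sigma}(x)$ is Lipschitz in $(\theta,\sigma)$ with constant $\Lambda(x)$, where $\sup_{\theta,\sigma}\int e^{s\Lambda}\varphi_{\theta,\sigma}<\infty$ for some $s>0$.
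\item[(A3)] For some $\tau>2$ and some neighborhood $S_0$ of $\sigma_0$, the map in (A1) is infinitely differentiable from $\Theta\times S_0$ to $L_\tau(P_0)$.
\item[(A4)] For each $\sigma$, the functions $\varphi_{\theta,\sigma}$ span an infinite dimensional space. The only pair $(G,\sigma)$ with $G$ finitely supported and $f_{G,\sigma}=f_0$ is $(G_0,\sigma_0)$. The Fisher information $I$ of the $K$-component model at $u_0$ is nonsingular.
\end{itemize}

Write $\dot\ell$ for the score at $u_0$ and $\cT$ for the $D$-dimensional space spanned by its coordinates. The positive constants $C,c$ may change from line to line. They never depend on $n$ or on the variables $\eps$, $A$ and $j$ used below.

\subsection{The weights of the Dirichlet process}

Write $G=\sum_iw_i\delta_{Y_i}$, where $w_1\ge w_2\ge\dotsb$ and the $Y_i$ are i.i.d.\ with law $H$, independent of the weights. We need three standard facts.

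First, choose $K$ distinct atoms in order and write
\begin{equation}\label{eq:rep}
G=(1-t)\sum_{j=1}^Kp_j\delta_{\theta_j}+tQ,
\end{equation}
where the probability $Q$ carries the other atoms. The expected number of choices for which $(u,t,Q,\alpha)$ falls in a given set is given by the measure
\begin{equation}\label{eq:palm}
\pi(u)\,du\;\frac{\alpha^Kt^{\alpha-1}}{1-t}\,dt\;\dir(\alpha H)(dQ)\,\varpi(d\alpha),
\qquad \pi(u)=\rho'(\sigma)\prod_{j=1}^K\frac{H'(\theta_j)}{p_j}.
\end{equation}
Indeed, a size-biased atom has weight density $\alpha(1-w)^{\alpha-1}$, and the normalized remainder is an independent copy of $G$ \citep{set,gv17}. Divide by $w$ to remove the size bias, iterate $K$ times, and change variables from the $K$ weights to $(p,t)$.

Second, given $\alpha$,
\begin{equation}\label{eq:dust}
P\Big(\sum_iw_i\mathbf 1\{w_i\le y\}\ge x\Big)\le\frac2x\Big(\frac{\alpha}{1+\alpha}\Big)^{\lfloor x/(2y)\rfloor}.
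\end{equation}
This holds because the first $m=\lfloor x/(2y)\rfloor$ stick-breaking weights contribute at most $x/2$ to the sum, while the rest have total mean $(\alpha/(1+\alpha))^m$.

Third, given $\alpha$,
\begin{equation}\label{eq:count}
P(w_M\le y)\le2P(N<M),\qquad N\sim\text{Poisson}\Big(\alpha\Big[\log\frac1{(2\alpha+1)y}-1\Big]_+\Big).
\end{equation}
To see this, realize the weights as the normalized points of a Poisson process of intensity $\alpha x^{-1}e^{-x}dx$. The sum of the points is independent of the weights, and is at most $2\alpha+1$ with probability at least $1/2$. On that event, $w_M\le y$ implies that fewer than $M$ points exceed $(2\alpha+1)y$.

Fix $\bar\alpha$, $M$ and $\gamma>0$. Uniformly in $\alpha\le\bar\alpha$, \eqref{eq:dust} bounds every negative moment of $w_1$, and \eqref{eq:count} is at most $Cy^\alpha(1+\log(1/y))^M$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
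E\big[w_1^{-\gamma};\,w_M\le y\big]\le Cy^{\alpha-\gamma/2}\qquad(0<y\le1,\ \alpha\le\bar\alpha).
\end{equation}

\subsection{Local mixing measures}

Fix a small $\delta_0>0$. Call $(G,\sigma)$ \emph{local} if it has a representation \eqref{eq:rep} with $|u-u_0|\le\delta_0$ and $t\le\delta_0$. The chosen atoms are then the $K$ largest, and the representation is unique. Define
\[
\Delta=\max(|u-u_0|,t)\ \text{ if $(G,\sigma)$ is local},\qquad\Delta=1\ \text{ otherwise}.
\]
On the local set the prior is exactly \eqref{eq:palm}. Hence $\Pi(\Delta\le\eps)$ lies between two constant multiples of
\[
b(\eps)=\eps^D\int\alpha^{K-1}\eps^\alpha\,\varpi(d\alpha)\qquad(0<\eps\le1).
\]
Put $b(\eps)=b(1)$ for $\eps>1$, and $b_n=b(n^{-1/2})$. As $\eps\to0$, the probability proportional to $\alpha^{K-1}\eps^\alpha\varpi(d\alpha)$ concentrates at $\alpha_*$, and its integral of $s^\alpha$ tends to $s^{\alpha_*}$ for every $s>0$. So $b(s\eps)/b(\eps)\to s^\lambda$. Since $b$ is monotone, it follows that
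\begin{equation}\label{eq:potter}
b(A\eps)\le CA^{\lambda+1}b(\eps)\quad(A\ge1),\qquad \log b_n\sim-\frac\lambda2\log n .
\end{equation}
In particular $\eps^{\lambda+1}\le Cb(\eps)$ for $\eps\le1$.

\begin{lemma}\label{lem:elem}
Let $\ell=\ell_{G,\sigma}$ and $\tau'=\tau/(\tau-2)$, and let $\delta_0$ be small enough.

(i) If $(G,\sigma)$ is local, then $\|\ell-1\|_\tau\le C\Delta$ and $\|1/\ell\|_{2\tau'}\le C$. Also, for any $\ell'\ge0$,
\[
\|\sqrt\ell-\sqrt{\ell'}\|_2^2\le\int\frac{(\ell-\ell')^2}{\ell}\,dP_0\le C\|\ell-\ell'\|_\tau^2 .
\]

(ii) For every $(G,\sigma)$ and $0<\kappa<1$, one has $\KL(\ell)\le Ch^2+C_\kappa h^{2-2\kappa}\Delta^{2\kappa}$.

(iii) If each $\ell_n$ is an average of local ratios and $g_n=\sqrt n(\ell_n-1)$ is bounded in $L_\tau$, then both $2n\KL(\ell_n)$ and $4nh(\ell_n)^2$ equal $\|g_n\|_2^2+o(1)$.
\end{lemma}

\begin{proof}
(i) The first bound follows from (A3). The second follows from (A2), which gives $\ell\ge ce^{-C\delta_0\Lambda}$. The last is H\"older's inequality.

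(ii) For $x\ge1/2$ one has $x-1-\log x\le C(\sqrt x-1)^2$. On $\{\ell<1/2\}$ the integrand of $\KL$ is at most $\log(1/\ell)\le C\Lambda$. As $\Lambda$ has all moments, this set contributes at most $C_\kappa P_0(\ell<1/2)^{1-\kappa+2\kappa/\tau}$. Now use $P_0(\ell<1/2)\le C\min(h^2,\Delta^\tau)$.

(iii) The $g_n^2$ are uniformly integrable. This gives the claim for $h$, since $4n(\sqrt{\ell_n}-1)^2=4g_n^2/(1+\sqrt{\ell_n})^2$. Next, $x-1-\log x\le(x-1)^2/(2\min(x,1))$, so
\[
2n\KL(\ell_n)\le\|g_n\|_2^2+\|g_n\|_\tau^2\,\|(1-\ell_n)_+\|_{2\tau'}\,\|1/\ell_n\|_{2\tau'}=\|g_n\|_2^2+o(1).
\]
For the reverse inequality, note that $x-1-\log x$ is monotone on each side of $1$. So for fixed $R$, uniformly over all density ratios $\ell$,
\begin{equation}\label{eq:lower}
2n\KL(\ell)\ge\int\min\{n(\ell-1)^2,R\}\,dP_0-o(1).
\end{equation}
Let $R\to\infty$.
\end{proof}

\section{The prior mass near the true density: volume calculations}\label{sec:vol}

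A mixture may be very close to $f_0$ although $\Delta$ is large. An atom can split into nearby atoms, and a normal density can be imitated by many narrower ones. We show that such mixtures have little prior mass, without having to describe them.

We use van der Corput's estimate \citep[Chapter VIII, Proposition 5]{stein}. Let $\chi\ge0$ be smooth and supported in a ball of $\rr^d$. Let $F$ be real and smooth, with $|\partial^\beta F|\ge c$ on that ball for some multi-index with $|\beta|\ge1$. Then
\begin{equation}\label{eq:vdc}
\Big|\int e^{isF}\chi\Big|\le C(1+|s|)^{-1/|\beta|},\qquad
\int_{|F|\le\delta}\chi\le C\delta^{1/(|\beta|+1)} .
\end{equation}
Here $C$ depends only on $\chi$, $\beta$, $c$ and bounds for the derivatives of $F$ of orders $1$ to $|\beta|+1$. The second inequality follows from the first on majorizing the indicator of $[-\delta,\delta]$ by a Fej\'er kernel.

\subsection{Many atoms}

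\begin{lemma}\label{lem:many}
For every integer $N$ there are $M=M(N)$ and $C$ with the following property. If $\sigma\in S$, $g\in L_1(P_0)$, $a_1,\dotsc,a_M\ge y>0$, and the $Y_i$ are i.i.d.\ with law $H$, then
\[
P\Big(\Big\|g+\sum_{i=1}^Ma_i\ell_{Y_i,\sigma}\Big\|_1\le\eps\Big)\le C(\eps/y)^N .
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat $\sigma$ near a given $\sigma^*$. The differences $\ell_{\theta,\sigma^*}-\ell_{\theta',\sigma^*}$ span an infinite dimensional space. Choose a bounded linear map $J:L_1(P_0)\to\rr^N$ which takes this space onto $\rr^N$. For each unit vector $e$, the function $\theta\mapsto e\cdot J\ell_{\theta,\sigma^*}$ is analytic and not constant. At every point it therefore has a nonzero derivative of positive order.

Dominate $H'$ by a smooth compactly supported $\chi$. A partition of unity, compactness of the unit sphere and \eqref{eq:vdc} give
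\[
\Big|\int\exp(iz\cdot J\ell_{\theta,\sigma})\chi(\theta)\,d\theta\Big|\le C(1+|z|)^{-c}\qquad(z\in\rr^N)
\]
for all $\sigma$ near $\sigma^*$. Take $M>N/c$. By Fourier inversion, $\sum_ia_iJ\ell_{Y_i,\sigma}$ has a density bounded by $C\int(1+y|z|)^{-cM}dz\le Cy^{-N}$. The event in the lemma confines this vector to a ball of radius $C\eps$.
\end{proof}

\subsection{One extra atom}

For $0<a<\min_jp_j^0$, let $U_a$ be the compact set of $u$ with $p_j\ge a$, $\theta_j\in N_j$ and $\sigma\in S$. By (A4),
\begin{equation}\label{eq:inv}
\|\ell_u-1\|_1\ge c|u-u_0|\qquad(u\in U_a).
\end{equation}

\begin{lemma}\label{lem:one}
Given $a$ and $M_0$, there are $\delta_1>0$, $\gamma\in(0,1)$ and $C$ with the following property. Let $w>0$, and let $\mu$ be a measure on $\Theta$ which has mass at most $\delta_1$ outside some set of $M_0$ points. Suppose that $t=w+\mu(\Theta)\le1-a$, and put
\[
\Phi(u,y)=(1-t)\ell_u+w\ell_{y,\sigma}+\ell_{\mu,\sigma}-1 .
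\]
Then $\{(u,y)\in U_a\times\Theta:\|\Phi(u,y)\|_1\le\eps\}$ has volume at most $C\eps^D(\eps/w)^\gamma$.
\end{lemma}

\begin{proof}
Give measures the weak topology. The points $(w,\mu,u,y)$ for which $w\ge0$, $t\le1-a$ and $\mu$ is carried by at most $M_0$ points form a compact set. Any neighborhood of this set contains all the points allowed in the lemma, once $\delta_1$ is small. So it suffices to prove a bound $C\eps^D\min\{1,(\eps/w)^\gamma\}$ in a neighborhood of each of its points $(w^*,\mu^*,u^*,y^*)$. This is trivial if $\Phi\ne0$ at that point.

Suppose that $\Phi=0$ there. By (A4), the mixing measure is $G_0$, $\sigma^*=\sigma_0$ and $\theta_j^*=\theta_j^0$. The partial derivatives of $\Phi$ in $u$ are then positive multiples of the coordinates of $\dot\ell$. Let $T$ be a bounded projection of $L_1(P_0)$ onto $\cT$. By the implicit function theorem, $T\Phi(u,y)=0$ has locally a unique solution $u(y)$. This solution and all its derivatives in $y$ are continuous in $(w,\mu,y)$. Put $\Psi(y)=\Phi(u(y),y)$. The map $u\mapsto T\Phi(u,y)$ is locally bi-Lipschitz, so
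\begin{equation}\label{eq:two}
\|\Phi(u,y)\|_1\le\eps\quad\Longrightarrow\quad|u-u(y)|\le C\eps\ \text{ and }\ \|\Psi(y)\|_1\le C\eps .
\end{equation}
Differentiation gives $\partial_y\Psi=w\,\Xi$, where
\[
\Xi(y)=\big[\mathrm{Id}-\partial_u\Phi\,(T\partial_u\Phi)^{-1}T\big]\,\partial_y\ell_{y,\sigma},\qquad\text{evaluated at }u=u(y).
\]
The function $\Xi$ and its derivatives in $y$ are continuous in $(w,\mu,y)$, also at $w=0$.

At $(w^*,\mu^*)$ the function $\Xi$ is analytic in $y$. We claim that it does not vanish identically near $y^*$. If $w^*=0$, then $\Xi=(\mathrm{Id}-T)\partial_y\ell_{y,\sigma_0}$. Its vanishing would, by analytic continuation, put all the $\ell_{y,\sigma_0}$ in a finite dimensional space. If $w^*>0$, its vanishing would give $\Psi\equiv0$. Then $f_0$ would be a finite mixture with an atom at $y$, for every $y$ near $y^*$. Both conclusions contradict (A4).

Hence there are a bounded linear functional $J$ and a multi-index $\beta$, $|\beta|\ge1$, such that $F=J\Psi/w$ satisfies $|\partial^\beta F|\ge c$ at all points of a neighborhood with $w>0$. The derivatives of $F$ of orders $1$ to $|\beta|+1$ are bounded there. By \eqref{eq:vdc}, the $y$ allowed by \eqref{eq:two} have volume at most $C\min\{1,(\eps/w)^\gamma\}$. For each such $y$, the allowed $u$ have volume at most $C\eps^D$.
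\end{proof}

\subsection{The mass of a small ball}

\begin{theorem}\label{thm:vol}
There are $C,c>0$ such that, for all $\eps>0$ and $A\ge1$,
\[
\Pi\big(\|\ell_{G,\sigma}-1\|_1\le\eps,\ \Delta>A\eps\big)\le C\,b(\eps)\,A^{-c}.
\]
\end{theorem}

\begin{proof}
By summation over dyadic ranges of $\Delta$, it suffices to bound the mass of
\[
E=\{\|\ell_{G,\sigma}-1\|_1\le\eps,\ A\eps<\Delta\le2A\eps\}.
\]
This set is empty unless $A\eps<1$. By \eqref{eq:potter} we may assume that $A$ is large, and hence that $\eps$ is small. Any event of mass $O(\eps^{\lambda+2})$ may be discarded, because $\eps^{\lambda+2}\le Cb(\eps)/A$.

\emph{Step 1: reduction to a bounded number of large atoms.} Take $M_0=M(N_0)$ from Lemma \ref{lem:many}, with $N_0\ge2\lambda+4$. Put $a=\min_jp_j^0/(2M_0)$ and $\bar\alpha=4(\lambda+3)$, and take $\delta_1,\gamma$ from Lemma \ref{lem:one}. Each of the following events has mass $O(\eps^{\lambda+2})$:
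\begin{itemize}
\item $E\cap\{w_{M_0}>\sqrt\eps\}$, by Lemma \ref{lem:many};
\item $\{\alpha>\eps^{-1/8}\}$, because $\varpi$ has all moments;
\item $\{\bar\alpha<\alpha\le\eps^{-1/8},\ w_{M_0}\le\sqrt\eps\}$, because the Poisson mean in \eqref{eq:count} is then at least $(\bar\alpha/4)\log(1/\eps)$;
\item $\{\alpha\le\bar\alpha,\ \sum_iw_i\mathbf 1\{w_i\le\sqrt\eps\}\ge\delta_1\}$, by \eqref{eq:dust}.
\end{itemize}
On the rest of $E$ we have $\alpha\le\bar\alpha$, and $G$ has mass at most $\delta_1$ outside $M_0$ atoms. As $\delta_1,\eps\to0$, every weak limit of such $G$ equals $G_0$, by (A4). After decreasing $\delta_1$, we may therefore assume that each $N_j$ contains an atom of weight at least $a$.

Now put $B=A^{\gamma/(4\bar\alpha)}$. Choose $N\ge4\bar\alpha(\lambda+2)/\gamma$, and let $M=M(N)$. Note that $\gamma$ was fixed before $M$.

\emph{Step 2: the case $w_{K+M}>B\eps$.} The value of $\Delta$ depends only on $\sigma$ and the $K$ largest atoms. Condition on everything except $Y_{K+1},\dotsc,Y_{K+M}$. By Lemma \ref{lem:many} and \eqref{eq:potter}, this part of $E$ has mass at most
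\[
CB^{-N}\,\Pi(\Delta\le2A\eps)\le Cb(\eps)/A .
\]

\emph{Step 3: the case $w_{K+M}\le B\eps$.} By Step 1 there is a representation \eqref{eq:rep} with $u\in U_a$ and $t\le1-a$. Since $\|\ell_u-1\|_1\le\eps+2t$, inequality \eqref{eq:inv} gives $\Delta\le C(\eps+t)$. As $A$ is large, it follows that $t\ge cA\eps\ge B\eps$.

We bound the probability that such a representation exists by the expected number of them, using \eqref{eq:palm}. Let $v_1\ge v_2\ge\dotsb$ be the weights of $Q$, so that $tv_{K+M}\le B\eps$. Write $tQ=tv_1\delta_y+\mu$. The location $y$ has law $H$ and is independent of the weights and the other locations. Integrate first over $(u,y)$, by Lemma \ref{lem:one}, and then use \eqref{eq:holder}. For each $\alpha\le\bar\alpha$ the result is at most
\begin{align*}
&C\alpha^K\eps^D\int_{cA\eps}^1t^{\alpha-1}\Big(\frac\eps t\Big)^{\gamma}E\big[v_1^{-\gamma};\,v_{K+M}\le B\eps/t\big]\,dt\\
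&\qquad\le C\alpha^K\eps^{D+\alpha}B^{\bar\alpha}\int_{cA\eps}^\infty\Big(\frac\eps t\Big)^{\gamma/2}\frac{dt}t
\ \le\ C\alpha^{K-1}\eps^{D+\alpha}A^{-\gamma/4}.
\end{align*}
Integration with respect to $\varpi$ completes the proof.
\end{proof}

\section{Applying the volume calculations to the posterior}\label{sec:post}

Let $Z_n=\int\prod_{i\le n}\ell_{G,\sigma}(X_i)\,d\Pi$ be the marginal likelihood ratio.

\subsection{Contraction at the parametric rate}

The next proof uses the testing method of \citet{ggv}. Theorem \ref{thm:vol} is what removes the logarithmic factors.

\begin{lemma}\label{lem:tail}
For every $m$, and all $n,j,A\ge1$,
\[
E\,\Pi_n(\sqrt n\,h>j)\le C_mj^{-m},\qquad E\,\Pi_n(\sqrt n\,\Delta>A)\le CA^{-c},\qquad E\int(n\KL)^2d\Pi_n\le C .
\]
\end{lemma}

\begin{proof}
On $\{\Delta\le\min(\delta_0,n^{-1/2})\}$, Lemma \ref{lem:elem}(i) gives
\[
\int\ell^{-1}dP_0=1+\int(\ell-1)^2\ell^{-1}dP_0\le1+C/n .
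\]
Restrict the integral $Z_n$ to this set. Jensen's inequality yields $EZ_n^{-1}\le C/b_n$. Now let $F$ be a set of parameters and $\phi$ a test. Using $x\le\sqrt x$ on $[0,1]$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:basic}
E\,\Pi_n(F)\le E\phi+C\Big(\frac1{b_n}\int_FE_{G,\sigma}(1-\phi)\,d\Pi\Big)^{1/2}.
\end{equation}

We also need an entropy bound. The closed convex hull of a smooth image of a compact manifold or box in a Banach space has $\delta$-entropy $O(\delta^{-\eta})$, for every $\eta>0$. Indeed, Taylor expansion to order $r$ on cells of diameter $\delta^{1/r}$ places the hull within $C\delta$ of a bounded set of dimension $O(\delta^{-(d+q)/r})$. A local ratio has the form $\ell_u+t(\ell_{Q,\sigma}-\ell_u)$. So by (A3) and Lemma \ref{lem:elem}(i), when $\delta\le s\le\delta_0$ the set $\{\Delta\le s\}$ is covered by
\begin{equation}\label{eq:entropy}
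\exp\{C_\eta(s/\delta)^\eta\}
\end{equation}
Hellinger balls of radius $\delta$. For $s>\delta_0$ the same bound follows from (A1), since squared Hellinger distance is at most $L_1$ distance.

Consider the shell $\{j<\sqrt n\,h\le2j\}$. On it $\|\ell-1\|_1\le\eps$, where $\eps=4j/\sqrt n$. By Theorem \ref{thm:vol} and \eqref{eq:potter}, the shell has prior mass at most $Cj^{\lambda+1}b_n$. Its part with $\Delta>j^L\eps$ has mass at most $Cj^{\lambda+1-cL}b_n$. For this part use \eqref{eq:basic} with $\phi=0$.

By \eqref{eq:entropy} with $\eta=1/L$, the other part is covered by $e^{Cj}$ balls of radius $j/(2\sqrt n)$ with centers in the shell. Each ball can be tested against $P_0$ with both errors at most $e^{-j^2/8}$ \citep[Appendix D]{gv17}. Take $\phi$ to be the maximum of these tests. The expected posterior mass of the shell is thus at most
\[
Cj^{(\lambda+1-cL)/2}+e^{Cj-j^2/8}+Cj^{(\lambda+1)/2}e^{-j^2/16}.
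\]
Choose $L$ large and sum over dyadic shells. This proves the first assertion.

Theorem \ref{thm:vol} and \eqref{eq:basic} now give, for $A\ge2j$,
\[
E\,\Pi_n(\sqrt n\,\Delta>A)\le C/j+C\{j^{\lambda+1}(A/j)^{-c}\}^{1/2}.
\]
Taking $j$ to be a small power of $A$ proves the second assertion. The third follows from the first two, by Lemma \ref{lem:elem}(ii) with small $\kappa$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The limit of the posterior}

For $\alpha>0$, let $\cL_\alpha$ be the image of $\alpha s^{\alpha-1}ds\,\dir(\alpha H)(dQ)$, $0<s<\infty$, under $(s,Q)\mapsto\mu=sQ$. Up to a constant, this is the $\sigma$-finite version of the gamma process studied by \citet{tvy}. Let $\cL_0$ be the unit mass at the zero measure. In both cases $\cL_\alpha\{\mu(\Theta)\le s\}=s^\alpha$.

Let $W$ be the centered Gaussian process indexed by the mean zero functions in $L_2(P_0)$, with the inner product as its covariance. Put $\xi=\sum_{i=1}^DW(e_i)e_i$, where $(e_i)$ is an orthonormal basis of $\cT$. Let $\psi_\theta$ be the component of $\ell_{\theta,\sigma_0}-1$ orthogonal to $\cT$, and let $\psi_\mu=\int\psi_\theta\,\mu(d\theta)$. We take a continuous version of $\theta\mapsto W(\psi_\theta)$ and integrate it to define $W(\psi_\mu)$. Set
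\begin{gather*}
V=\int e^{W(\psi_\mu)-\|\psi_\mu\|_2^2/2}\,\cL_{\alpha_*}(d\mu),\\
\Gamma(d\mu)=V^{-1}e^{W(\psi_\mu)-\|\psi_\mu\|_2^2/2}\,\cL_{\alpha_*}(d\mu),\qquad
\zeta=\int\psi_\mu\,\Gamma(d\mu).
\end{gather*}
These three objects are independent of $\xi$, and $\zeta$ is orthogonal to $\cT$. If $\alpha_*=0$, then $V=1$ and $\zeta=0$.

\begin{theorem}\label{thm:post}
Almost surely $0<V<\infty$ and $\int\|\psi_\mu\|_2^2\,\Gamma(d\mu)<\infty$. The following limits hold jointly in distribution.

(i) The posterior law of $\sqrt n(\ell_{G,\sigma}-1)$ on $L_1(P_0)$ converges, in the weak topology, to the conditional law given $W$ of
\[
\xi+\xi'+\psi_\mu .
\]
Here $\xi'$ is standard normal on $\cT$, and $\mu\sim\Gamma$ independently.

(ii) $Z_n/b_n\to\pi(u_0)(2\pi)^{D/2}(\det I)^{-1/2}\,e^{\|\xi\|_2^2/2}\,V$.

(iii) In $L_1(P_0)$, $\sqrt n(\tilde f_n/f_0-1)\to\xi+\zeta$ and $\sqrt n(\hat f_n/f_0-1)\to\xi$.
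\end{theorem}

\begin{proof}
Fix $A$. For large $n$, parametrize $\{\sqrt n\,\Delta\le A\}$ by $v=\sqrt n(u-u_0)$ and $\mu=\sqrt n\,tQ$. The point $z=(v,\mu)$ lies in the compact set $B_A=\{|v|\le A,\ \mu(\Theta)\le A\}$. The restriction of $\cL_\alpha$ to $\{\mu(\Theta)\le A\}$ is weakly continuous in $\alpha\ge0$. By \eqref{eq:palm} and the remark preceding \eqref{eq:potter}, the measure $\Pi/b_n$ therefore converges weakly on $B_A$ to
\[
m(dz)=\pi(u_0)\,dv\,\cL_{\alpha_*}(d\mu).
\]
By (A3), $g_n(z)=\sqrt n(\ell_{G,\sigma}-1)$ converges in $L_\tau$, uniformly on $B_A$, to the continuous function
\[
g(z)=v\cdot\dot\ell+\int(\ell_{\theta,\sigma_0}-1)\,\mu(d\theta).
\]

The likelihood ratio is $L_n(z)=\prod_i(1+n^{-1/2}g_n(z)(X_i))$. By the central limit theorem and expansion of the logarithm, its finite dimensional laws converge to those of $L(z)=\exp\{W(g(z))-\|g(z)\|_2^2/2\}$. This holds jointly with $n^{-1/2}\sum_i\dot\ell(X_i)\to W(\dot\ell)$. Moreover,
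\[
EL_n(z)L_n(z')=\big(1+\langle g_n(z),g_n(z')\rangle/n\big)^n\longrightarrow e^{\langle g(z),g(z')\rangle}=EL(z)L(z')
\]
uniformly. Thus $L_n$ is bounded and asymptotically equicontinuous in mean square. Partition $B_A$ into finitely many small $m$-continuity sets, and replace the integrands by constants on each. This shows that, in distribution,
\begin{equation}\label{eq:conv}
\frac1{b_n}\int_{B_A}F(g_n)L_n\,d\Pi\longrightarrow\int_{B_A}F(g)L\,dm
\end{equation}
for every continuous map $F$ from $L_\tau$ to a separable Banach space. The convergence is joint for finitely many $A$ and $F$.

Write $Z^A=\int_{B_A}L\,dm$, which is positive. By \eqref{eq:conv} and Lemma \ref{lem:tail}, $E(1-Z^A/Z^{A'})\le CA^{-c}$ for all $A'>A$. Letting $A'\to\infty$ and then $A\to\infty$, we find that $Z=\int L\,dm$ is finite almost surely. Put $\Pi_\infty(dz)=L(z)m(dz)/Z$. Since $\|g_n\|_1\le2\sqrt n\,h$, Lemma \ref{lem:tail} also gives
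\[
\sup_nE\int_{\sqrt n\Delta>A}(1+\|g_n\|_1)\,d\Pi_n\to0\qquad(A\to\infty).
\]
Hence we may let $A\to\infty$ in \eqref{eq:conv}. It follows that $Z_n/b_n\to Z$, and that the posterior law and mean of $g_n$ converge to the law and mean of $g$ under $\Pi_\infty$. By Lemma \ref{lem:elem}(iii) and Fatou's lemma,
\begin{equation}\label{eq:second}
E\int\|g\|_2^2\,d\Pi_\infty\le4\sup_nE\int nh^2\,d\Pi_n<\infty .
\end{equation}

For fixed $\mu$, a translation of $v$ turns $g(z)$ into the orthogonal sum $v\cdot\dot\ell+\psi_\mu$. The measure $L\,dm$ then factors into a Gaussian part and a multiple of $\Gamma$. This gives the finiteness assertions and the stated forms of the limits.

It remains to consider the MLE $\hat u_n$. After relabeling, it is consistent by Wald's theorem. Near $u_0$ the model is differentiable in quadratic mean, and its log density has the square integrable Lipschitz constant $C(1+\Lambda)$. So $\sqrt n(\hat u_n-u_0)=I^{-1}n^{-1/2}\sum_i\dot\ell(X_i)+o_P(1)$ \citep[Theorems 5.14 and 5.39]{vdv}. This gives the last limit.
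\end{proof}

For fixed $\alpha$, part (ii) says that $Z_n$ has the exact order $n^{-(D+\alpha)/2}$. For a gamma prior on $\alpha$ with shape $r$, the order is $n^{-D/2}(\log n)^{-(r+K-1)}$, and part (i) is a Bernstein--von Mises theorem with the usual efficient normal limit.

\section{The risks of the Bayes estimator and the MLE}\label{sec:risk}

Write $\tilde\ell_n=\tilde f_n/f_0$ and $\hat\ell_n=\hat f_n/f_0$.

\begin{theorem}\label{thm:risk}
Under (A1)--(A4),
\[
\big(2n\KL(\tilde\ell_n),\ 2n\KL(\hat\ell_n)\big)\longrightarrow\big(\|\xi\|_2^2+\|\zeta\|_2^2,\ \|\xi\|_2^2\big)
\]
in distribution, and the expectations converge. Moreover $E\|\xi\|_2^2=D$ and $E\|\zeta\|_2^2=\alpha_*$. In particular \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
\emph{Convergence in distribution.} Let $\ell_n^A$ be the posterior mean of $\ell$ given $\sqrt n\,\Delta\le A$. By convexity and Lemma \ref{lem:elem}(iii),
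\[
2n\KL(\tilde\ell_n)\le n\|\ell_n^A-1\|_2^2+o(1)+\int_{\sqrt n\Delta>A}2n\KL\,d\Pi_n .
\]
By Lemma \ref{lem:tail}, the last term has expectation at most $CA^{-c}$. By \eqref{eq:conv} and \eqref{eq:second}, the first term converges to $\|\xi+\zeta\|_2^2$ as $n\to\infty$ and then $A\to\infty$.

For a lower bound use \eqref{eq:lower}. The functional $g\mapsto\int\min(g^2,R)\,dP_0$ is continuous on $L_1$. By Theorem \ref{thm:post}(iii), the lower bound therefore converges to the same limit, as $n\to\infty$ and then $R\to\infty$. These convergences are joint, and $\xi\perp\zeta$. This settles the first coordinate. The second follows from Lemma \ref{lem:elem}(iii) and the expansion of $\hat u_n$.

\emph{Convergence of expectations.} By convexity and Lemma \ref{lem:tail}, $n\KL(\tilde\ell_n)$ has a bounded second moment.

For the MLE the argument is classical. For small $s$, the $K$-component mixtures with $h\le s$ have $|u-u_0|\le Cs$ after relabeling. By (A2) they are covered by $(Cs/\delta)^D$ Hellinger brackets of width $\delta$, and the whole model is covered by $(C/\delta)^C$ such brackets. The local bracketing entropy integral is thus $O(s)$. Theorem 7.4 of \citet{geer} then gives
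\begin{equation}\label{eq:mle}
P\big(\sqrt n\,h(\hat\ell_n)>j\big)\le Ce^{-cj^2}.
\end{equation}
On this model $\KL\le Ch^2$, by Lemma \ref{lem:elem}(i) and \eqref{eq:inv} near $u_0$, and by compactness elsewhere. So $n\KL(\hat\ell_n)$ is uniformly integrable too.

\emph{The constant.} Clearly $E\|\xi\|_2^2=D$. Put $r_n=E\,\KL(\tilde\ell_n)$. We have shown that $nr_n\to r$, where $2r=D+E\|\zeta\|_2^2$. Since $\tilde\ell_i(X_{i+1})=Z_{i+1}/Z_i$,
\[
-E\log Z_n=\sum_{i=0}^{n-1}r_i=(r+o(1))\log n .
\]
We evaluate the left side in a second way. The bound $EZ_n^{-1}\le C/b_n$ and Jensen's inequality give $E\log(Z_n/b_n)\ge-C$. Since $EZ_n=1$, we also have, for each $x>0$ and large $n$,
\[
E\log(Z_n/b_n)\le x+1+P(Z_n/b_n>e^x)\log(1/b_n).
\]
By Theorem \ref{thm:post}(ii), the sequence $Z_n/b_n$ is tight. Hence $E\log(Z_n/b_n)=o(\log n)$. Now \eqref{eq:potter} gives $r=\lambda/2$, that is, $E\|\zeta\|_2^2=\alpha_*$.
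\end{proof}

\begin{corollary*}
(i) If $\alpha_*>0$, then $P\big(\KL(\tilde\ell_n)>\KL(\hat\ell_n)\big)\to1$, and
\[
\lim_n\sqrt n\,E\int|\tilde f_n-f_0|=E\|\xi+\zeta\|_1>E\|\xi\|_1=\lim_n\sqrt n\,E\int|\hat f_n-f_0| .
\]
(ii) If $\alpha_*=0$, then $\sqrt n\,E\int|\tilde f_n-\hat f_n|\to0$.
\end{corollary*}

\begin{proof}
By Lemma \ref{lem:tail} and \eqref{eq:mle}, the scaled $L_1$ errors are uniformly integrable. Theorem \ref{thm:post}(iii) thus gives (ii) and the two limits in (i).

Let $\alpha_*>0$. We show that $\zeta\ne0$ almost surely. By (A4) there is a unit vector $e\perp\cT$ of mean zero for which the analytic function $\theta\mapsto\langle e,\psi_\theta\rangle$ is not constant. Then $\langle e,\psi_\mu\rangle$ is not $\cL_{\alpha_*}$-almost everywhere constant. Condition on the restriction of $W$ to $e^\perp$. The quantity $\langle e,\zeta\rangle$ becomes the mean of a nondegenerate exponential family with natural parameter $W(e)$. The normalizer of this family is finite for almost all values of the parameter, hence for all values by convexity. So the mean is strictly increasing in $W(e)$, and it vanishes with probability zero.

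Theorem \ref{thm:risk} now gives the first assertion of (i). For the strict inequality, note that $\xi(x)$ is a centered normal variable for each $x$. Hence $E|\xi(x)+z|>E|\xi(x)|$ for all $z\ne0$. Condition on $\zeta$ and integrate over $x$.
\end{proof}

\section{Examples: normal mixtures and planar shapes}\label{sec:ex}

\begin{example}
Let $\varphi_{\theta,\sigma}$ be the normal density on $\rr^d$ with mean $\theta$ and covariance $\sigma$, where $S$ is a box of positive definite matrices. Then (A1) holds, and (A2) holds with $\Lambda(x)=C(1+|x|^2)$. Condition (A3) holds because $\tau\sigma^{-1}-(\tau-1)\sigma_0^{-1}$ is positive definite for $\sigma$ near $\sigma_0$. Distinct normal densities are linearly independent over the polynomials, and this gives (A4). Thus \eqref{eq:main} holds with $D=Kd+K-1+d(d+1)/2$.

The same reasoning covers location-scale mixtures on the line, where $\theta$ consists of the mean and the variance. Here $D=3K-1$. Condition (A3) holds if every variance in $\Theta$ is less than twice the largest true variance.
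\end{example}

\begin{example}
Kendall's planar shape space for $k\ge3$ landmarks is $\mathbb CP^{k-2}$, the space of unit vectors in $\mathbb C^{k-1}$ modulo phase. Let both $\Theta$ and the sample space be this manifold. Take the complex Watson kernel
\[
\varphi_{\theta,\sigma}(x)\propto\exp(\sigma|x^*\theta|^2),
\]
with $\sigma$ in a compact interval of $(0,\infty)$. It is positive and jointly analytic on a compact set, so (A1)--(A3) hold.

To check (A4), restrict $x$ to a circle $x_1\cos s+x_2\sin s$, with $x_1,x_2$ orthonormal. Each kernel becomes a multiple of $\exp(az+\bar a/z)$, where $z=e^{2is}$. For a dense set of circles, finitely many distinct kernels have distinct values of $a$. Their growth as $z\to\infty$ shows that they are linearly independent over Laurent polynomials in $z$. So the kernels admit no linear relation whose coefficients are nonzero Hermitian forms in $x$. This gives the first two parts of (A4). It also reduces the third to the case of one kernel, where it is immediate.

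For a single Watson density we have $D=2k-3$. With fixed $\alpha$, the ratio of the Kullback--Leibler risk of the Bayes estimator to that of the MLE thus tends to $1+\alpha/(2k-3)$.
\end{example}

\begin{example}\label{ex:small}
At a fixed sample size the order can be reversed. In the last example let $K=1$, let $\sigma$ be known, and let $H$ be uniform. We claim that for each $n$ and all sufficiently small fixed $\alpha$, the Bayes estimator has smaller Kullback--Leibler risk than the MLE at \emph{every} $\theta$.

Both estimators are equivariant under the unitary group, so both risks are constant. As $\alpha\to0$, the random measure $G$ converges in law to $\delta_Y$ with $Y\sim H$. The kernel is continuous and bounded away from zero. So the risk of $\tilde f_n$ converges to that of the parametric predictive density. That density is the unique minimizer of the $H$-average risk \citep{ait}. It differs from $\hat f_n$, because a mixture of kernels with a nonatomic mixing law has a lower maximum than one kernel. Its constant risk is therefore strictly smaller than that of $\hat f_n$, which proves the claim.
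\end{example}

\section{Final remarks}\label{sec:final}

For the models treated here, the comparison raised by \citet{bo} has the following answer. A Dirichlet mixture can beat the correctly specified MLE at a given sample size, as in Example \ref{ex:small}. With $\alpha$ fixed, the advantage cannot last, and the asymptotic efficiency of the mixture is $D/(D+\alpha)$. With a prior on $\alpha$ whose support reaches zero, one nonparametric estimator is efficient for every $K$ at once.

These limits are for fixed $f_0$, and they do not say at what sample size the MLE takes the lead. We have not treated base measures or bandwidth priors with unbounded support. Some condition like (A3) is needed for the value of the constant. In the multinomial model with prior $\dir(\alpha/k,\dotsc,\alpha/k)$, a cell of probability zero receives the estimate $(\alpha/k)/(n+\alpha)$. There a unit of Dirichlet mass placed outside the support of $P_0$ costs $1/n$, twice the cost found above. It would be interesting to find the constant in the intermediate case, where the ratios $\varphi_{\theta,\sigma}/f_0$ exist but are not square integrable.

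\end{document}
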